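# Shapes of expectile regions: A characterization in the plane and face counts for generic samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectile regions are compact and convex. We ask which convex bodies occur as an expectile region, at some level, of some distribution with finite mean. In the plane the answer is complete: a body occurs if and only if it has no side whose two exterior angles add up to π or more. Thus every strictly convex body occurs, while no triangle or quadrilateral does. From dimension three on, all bodies with infinitely smooth, positively curved boundary occur, but the bodies that occur form a meagre set. For generic samples, the regions are cubical polytopes whose face numbers we find exactly. A bivariate region then has twice as many vertices as there are observations outside it, and it can be computed in time $O(n\log n)$, which is optimal for rational computation trees. From dimension three on, one region of a generic sample determines the mean and all observations outside it.

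*AMS subject classifications:* 62H05, 60D05, 52A10, 65C60

*Keywords:* Algorithm, Cubical polytope, Depth region, Expectile, Support function

## 1. Introduction

The expectiles of Newey and Powell [15] are asymmetric versions of the mean. The upper ones are sublinear, see Bellini et al. [1], so the expectiles of the projections of a random vector form the support function of a convex set. These sets, the expectile regions, were considered by Eilers [8], Giorgi and McNeil [9], and Daouia and Paindaveine [6]. Cascos and Ochoa [4] developed their theory and used the region of level 0.15 as the bag of their BExPlot. More recently, Cascos and Tarsia [5] have built inequality measures from them.

The family of all expectile regions determines the distribution [4], but little is known about the shape of a single one. The regions have been identified for special distributions, such as the symmetric stable ones, see Molchanov and Turin [14, Ex. 3.4]. For a sample they are polytopes, see [4, Prop. 4] and Hamel and Ha [10], who propose to compute them by polyhedral projection. The exact bivariate algorithm in [4] visits $\binom n2$ sortings of the data. Its stated complexity, $O(n^2\log n)$, rests in part on a bound observed in numerical experiments.

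We study a question that does not seem to have been raised: *which convex sets are expectile regions?* It has a classical analogue. Every centrally symmetric planar body is a zonoid, whereas zonoids are exceptional in higher dimensions, see Bolker [2]. Expectile regions need not be symmetric, and they meet a different obstruction, which appears already in the plane.

Our contributions are:

- (i) a characterization of the planar convex bodies that are expectile regions, with an explicit distribution for each;
- (ii) in dimension $d\ge3$, the realization of all infinitely smooth, positively curved bodies, and the meagreness of the class of expectile regions;
- (iii) the exact face numbers of the regions of generic samples;
- (iv) for $d\geq3$, a description of all distributions that share a region with a given generic sample;
- (v) an algorithm of optimal complexity $O(n\log n)$ for generic bivariate samples.

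Section 2 contains two basic tools. Section 3 deals with population regions, Section 4 with sample regions, and Section 5 concludes. The algorithm is described in Appendix A, and the proofs are collected in Appendix B.

## 2. Expectile regions and their support functions

Let $d\ge2$, let $X$ be a $d$-dimensional random vector with finite mean, and let $0<\alpha<1/2$. The expectile region $\mathrm{ED}^\alpha(X)$ is the compact convex set with support function $u\mapsto e_{1-\alpha}(\langle X,u\rangle)$, see [4, Eq. (12)]. Here $e_{1-\alpha}(Y)$ is the unique solution $e$ of $(1-\alpha)\mathrm E(Y-e)_+=\alpha\mathrm E(Y-e)_-$, that is, of

$$\mathrm E(Y-e)_+=c\,(e-\mathrm EY),\qquad c=c_\alpha=\frac{\alpha}{1-2\alpha}.\tag{1}$$

Throughout, $K$ is a convex body, meaning a compact convex set with nonempty interior, and $h$ is its support function. By (1), $K=\mathrm{ED}^\alpha(X)$ if and only if

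$$\mathrm E\big(\langle X,u\rangle-h(u)\big)_+=c\,\big(h(u)-\langle \mathrm EX,u\rangle\big)\quad\text{for all }u\in\mathbb R^d.\tag{2}$$

The left-hand side is a value of the support function of the lift zonoid of Koshevoy and Mosler [13]. We say that $K$ *is an expectile region* if (2) holds for some $X$ and $\alpha$.

A measure $\nu$ on $\mathbb R^d$ is *admissible* if $\int(1+\|x\|)\,\nu(\mathrm dx)<\infty$, and then we write

$$\Phi_\nu(u)=\int\big(\langle x,u\rangle-h(u)\big)_+\,\nu(\mathrm dx).$$

Let $\mathcal L$ be the linear space of functions $u\mapsto\kappa h(u)-\langle b,u\rangle$, with $\kappa\in\mathbb R$ and $b\in\mathbb R^d$.

**Proposition 1.** *The body $K$ is an expectile region if and only if there is an admissible $\nu$ such that $\Phi_\nu\in\mathcal L$ and $\Phi_\nu(u)>0$ for all $u\ne0$. An expectile region of some level is also an expectile region of every smaller level.*

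The second tool restricts where the mass can lie when $K$ has corners.

**Proposition 2.** *Let $K=\mathrm{ED}^\alpha(X)$, let $x$ belong to the support of $X$, and let $v\in\partial K$. There are no outer normals $u,u'$ of $K$ at $v$ with $\langle x-v,u\rangle>0>\langle x-v,u'\rangle$.*

Both results are proved in Appendix B.1.

## 3. Population expectile regions

### 3.1. The bivariate regions

A *side* of a planar convex body is a maximal nondegenerate segment in its boundary. The *exterior angle* at a boundary point is the length of the arc formed by the unit outer normals at that point.

**Proposition 3.** *A convex body $K\subseteq\mathbb R^2$ is an expectile region if and only if, for every side of $K$, the exterior angles at its two endpoints add up to less than $\pi$.*

The proof is in Appendix B.2.

All strictly convex bodies satisfy the condition, as do all bodies without corners and all regular polygons with at least five sides. No triangle and no quadrilateral does. A disc cut along a chord is an expectile region exactly when more than half of it remains.

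The distribution has a simple description. Parametrize $\partial K$ counterclockwise by arc length as $v(s)$, $0\le s\le\ell$, and let $N(s)$ be the unit outer normal, which is defined almost everywhere. Write $[u,u']=u_1u_2'-u_2u_1'$, and let $x(s,s')$ be the point where the tangents at $v(s)$ and $v(s')$ meet. Define

$$\nu_K=\text{the image of }\big|[N(s),N(s')]\big|\,\mathrm ds\,\mathrm ds'\text{ on }\{s<s'\}\text{ under }x(\cdot,\cdot).\tag{3}$$

In words, we intersect two random tangents, weighting each pair by the sine of its angle. If $K$ satisfies the condition and has no parallel sides, it suffices to add one atom inside $K$ to $\nu_K$ and normalize. Parallel sides require a correction, which is also explicit.

**Remark 1.** If $K$ is strictly convex and centrally symmetric, no atom is needed, and $K$ is the expectile region of the normalized $\nu_K$ at level exactly $1/6$. Since $0.15<1/6$, every such body is the BExPlot bag of some population. The computation closes Appendix B.2.

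### 3.2. Higher dimensions

Most convex bodies, in the sense of Baire category for the Hausdorff metric, are strictly convex, see Klee [12]. Hence most planar bodies are expectile regions. From dimension three on this is reversed, although no symmetry is required.

**Proposition 4.** *Let $d\ge3$.*

*(i) Every convex body whose boundary is of class $C^\infty$ with positive Gauss curvature is an expectile region.*

*(ii) The expectile regions of any fixed level are nowhere dense among the convex bodies. The expectile regions of all levels form a meagre set.*

The proof is in Appendix B.3.

## 4. Sample expectile regions

Consider a sample $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge d+1$, mean $\bar x$, and expectile region $\mathrm{ED}_n^\alpha$. For $S\subseteq\{1,\dots,n\}$ put

$$v_S=\frac{nc\,\bar x+\sum_{i\in S}x_i}{nc+|S|}.\tag{4}$$

The region is the convex hull of these points, compare [4, Prop. 4].

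We call the sample *generic* at level $\alpha$ if any $d+1$ observations are affinely independent and no $v_S$ lies in the affine hull of $d$ observations. Since $v_S$ gives positive weight to every observation, this only excludes the zeros of finitely many nonzero polynomials. For fixed $\alpha$, a random sample from a density is therefore almost surely generic.

### 4.1. Faces

Let $m_j$ be the number of sets of $j$ observations whose affine hull does not meet $\mathrm{ED}_n^\alpha$. Thus $m_0=1$, and $m_1$ is the number of observations outside the region.

**Proposition 5.** *For a generic sample, every proper face of $\mathrm{ED}_n^\alpha$ is projectively equivalent to a cube. For $0\le k\le d-1$, the number of $k$-dimensional faces is*

$$f_k=2\sum_{\substack{k\le j\le d-1\\ d-1-j\ \mathrm{even}}}\binom jk m_j .\tag{5}$$

*In particular, the region has $2m_1$ vertices if $d=2$, and $2m_2+2$ vertices if $d=3$.*

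The proof is in Appendix B.4.

Since $m_j\le\binom nj$, we obtain $f_0\le2\sum_{j=0}^{d-1}\binom{n-1}j$. This bound holds for all samples, because the points (4) depend continuously on the data. It is attained when $\alpha$ is close to $1/2$ and the observations and $\bar x$ are in general position, since the regions shrink to $\bar x$. In particular, a bivariate region never has more than $2n$ vertices.

For a random sample from a bivariate density with finite mean, the regions converge almost surely in the Hausdorff metric [4, Prop. 3]. Hence $f_0/n\to2\Pr(X\notin\mathrm{ED}^\alpha(X))$ almost surely. For instance, the BExPlot bag of a large normal sample has about $1.58\,n$ vertices.

### 4.2. The information contained in one region

**Proposition 6.** *Let $d\ge3$ and let $K=\mathrm{ED}^\alpha_n$ for a generic sample. Let $Y$ be any random vector with finite mean, and let $0<\beta<1/2$. Then $\mathrm{ED}^\beta(Y)=K$ if and only if $\mathrm EY=\bar x$ and the restriction of the distribution of $Y$ to $\mathbb R^d\setminus K$ equals*

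$$\frac{c_\beta}{n\,c_\alpha}\sum_{i:\,x_i\notin K}\delta_{x_i}.$$

The proof is in Appendix B.5.

One region therefore discloses the mean and the exact position of every observation outside it, even if its level is withheld. The statement fails for every generic bivariate sample. There $m_1\ge3$, and the distribution built for Proposition 3 has at least $m_1(2m_1-4)>m_1$ atoms outside $K$, one for each pair of sides that are neither adjacent nor parallel.

### 4.3. Computation of the bivariate regions

**Proposition 7.** *For a generic bivariate sample, the vertices of $\mathrm{ED}_n^\alpha$ can be listed in counterclockwise order in time $O(n\log n)$ and space $O(n)$. For every fixed $\alpha$, any computation tree that does so with the operations $+,-,\times,\div$ and comparisons has depth $\Omega(n\log n)$.*

The algorithm is in Appendix A, and the lower bound is proved in Appendix B.6.

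## 5. Highlights and conclusions

In the plane, the only obstruction to being an expectile region is a side whose exterior angles add up to at least $\pi$. In higher dimensions, infinitely smooth positively curved bodies are still expectile regions, but most bodies are not.

The restriction behind the planar obstruction, Proposition 2, also governs the regions of generic samples. It yields their face numbers, an optimal bivariate algorithm, and, for $d\geq 3$, the recovery of the outer observations.

Two questions remain open. We have not determined the largest level at which a given body occurs, and we have no complete geometric criterion for $d\ge3$.

## Appendix A. Algorithm for the bivariate expectile regions

We roll a support line around the region and keep the observations on its two sides in dynamic convex hulls, as in the sweep of Edelsbrunner and Welzl [7]. The hulls are stored in the structure of Jacob and Brodal [11, Th. 1]. It uses linear space, performs insertions and deletions in amortized time $O(\log n)$, and finds the tangents through a point in time $O(\log n)$.

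- *Input:* A level $0<\alpha<1/2$ and a generic sample $x_1,\dots,x_n\in\mathbb R^2$.
- *Output:* The vertices of $\mathrm{ED}_n^\alpha$ in counterclockwise order.

**Step 1.** Sort the first coordinates and compute their $(1-\alpha)$-expectile $e$ from partial sums. Let $\Lambda$ be the vertical line with abscissa $e$, and let $S$ index the observations strictly to its right. If some $x_j$ lies on $\Lambda$ above $v_S$, add $j$ to $S$.

**Step 2.** Build the hulls of $\{x_i:i\in S\}$ and $\{x_i:i\notin S\}$.

**Step 3.** Report $v_S$ and find the tangents from it to both hulls. Let $x_j$ be the first tangency point reached when $\Lambda$ turns counterclockwise about $v_S$ by a positive angle. Replace $\Lambda$ by the line through $v_S$ and $x_j$.

**Step 4.** Remove $j$ from $S$ if it belongs to $S$, and add it otherwise. Update both hulls and $v_S$.

**Step 5.** Stop if $v_S$ is the first vertex reported. Otherwise go to Step 3.

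To check correctness we use Appendix B.4. A support line contains a side exactly when it contains an observation $x_j$, and then the index sets of the two endpoints differ only in $j$. All other support lines through the vertex $v_S$ strictly separate the two hulls. Hence Steps 3 and 4 move from each vertex to the next.

Steps 1 and 2 cost $O(n\log n)$. By Proposition 5 the loop runs $2m_1\le2n$ times, at amortized cost $O(\log n)$ each.

## Appendix B. Mathematical proofs

### B.1. Proofs of Propositions 1 and 2

If $K=\mathrm{ED}^\alpha(X)$, let $\nu$ be the distribution of $X$. Then $\Phi_\nu\in\mathcal L$ by (2). If $\Phi_\nu(u)=0$, then $\langle X,u\rangle\le h(u)=\mathrm E\langle X,u\rangle$ almost surely. So $\langle X,u\rangle$ is constant and $h(u)+h(-u)=0$, which forces $u=0$.

Conversely, let $\Phi_\nu(u)=\kappa h(u)-\langle b,u\rangle>0$ for $u\neq0$. Adding the values at $u$ and $-u$ gives $\kappa>0$, and then $m=b/\kappa$ is interior to $K$. For large $t$, the point $z=m-t^{-1}\int(x-m)\,\nu(\mathrm dx)$ lies in $K$. The normalization of $\nu+t\delta_z$ has mean $m$ and satisfies (2) with $c=\kappa/(\nu(\mathbb R^d)+t)$.

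Mixing a distribution with an atom at its mean multiplies the left-hand side of (2) by any desired factor in $(0,1)$. This gives all smaller levels and proves Proposition 1.

In Proposition 2, $h$ coincides with $\langle v,\cdot\rangle$ at $u$, $u'$ and $u+u'$. So (2) yields

$$\mathrm E\big(\langle X-v,u\rangle_++\langle X-v,u'\rangle_+-\langle X-v,u+u'\rangle_+\big)=0.$$

The integrand is continuous and nonnegative, and it would be positive at $x$. □

### B.2. Proof of Proposition 3

*Necessity.* Let $K=\mathrm{ED}^\alpha(X)$ and let $u$ be the outer normal to a side. By B.1, some $x$ in the support of $X$ has $\langle x,u\rangle>h(u)$. By Proposition 2, $\langle x,u'\rangle\ge h(u')$ for every unit outer normal $u'$ at either endpoint of the side. These normals form a closed arc whose length is the sum of the two exterior angles. The arc contains no opposite vectors, because $h(u')+h(-u')>0$. Its length is therefore less than $\pi$.

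*Sufficiency.* We construct the measure required by Proposition 1 in four steps.

*Step 1. An integral identity.* Put $\tau_u=(u_1,u_2,h(u))$ and

$$D(u,u',u'')=\det(\tau_u,\tau_{u'},\tau_{u''})=h(u)[u',u'']+h(u')[u'',u]+h(u'')[u,u'].$$

This quantity does not change when $K$ is translated.

It is nonnegative for unit vectors in counterclockwise cyclic order. Indeed, if no gap between them exceeds $\pi$, all three terms are nonnegative once $0\in K$. Otherwise we may assume that the gap from $u''$ to $u$ exceeds $\pi$. Then $[u,u'']u'=[u',u'']u+[u,u']u''$ has nonnegative coefficients, and the sublinearity of $h$ gives the claim.

Write $D_{s,s'}(u)=D(N(s),N(s'),u)$. For nonparallel tangents, translating $x(s,s')$ to the origin shows that

$$D_{s,s'}(u)=[N(s),N(s')]\,\big(h(u)-\langle x(s,s'),u\rangle\big).\tag{6}$$

Write $v=(p,q)$, so that $\tau_N=(\dot q,-\dot p,p\dot q-q\dot p)$, and let $T(r)=\int_0^r\tau_{N(s)}\,\mathrm ds$. The first two coordinates of $T(r)$ are $q(r)-q(0)$ and $p(0)-p(r)$. Moreover, $T(\ell)=(0,0,2A)$, where $A$ is the area of $K$.

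Given a unit vector $u$, choose $r$ such that $u$ is an outer normal at $v(r)$. For $s<s'$, the sign rule gives $D_{s,s'}(u)\le0$ when $s<r<s'$, and $D_{s,s'}(u)\ge0$ otherwise. By multilinearity,

$$\iint_{s<s'}\big(D_{s,s'}(u)\big)_-\,\mathrm ds\,\mathrm ds'=-\det\big(T(r),T(\ell)-T(r),\tau_u\big)=2A\big(h(u)-\langle v(0),u\rangle\big).\tag{7}$$

Each $D_{s,s'}$ belongs to $\mathcal L$, and $|D|=D+2D_-$. Hence $\iint_{s<s'}|D_{s,s'}|\,\mathrm ds\,\mathrm ds'\in\mathcal L$.

We now split this integral. The measure $\nu_K$ is admissible, since $[N(s),N(s')]\,x(s,s')$ is bounded by Cramer's rule. By (6), the nonparallel pairs contribute $\int|\langle x,u\rangle-h(u)|\,\nu_K(\mathrm dx)$, which equals $2\Phi_{\nu_K}(u)$ modulo $\mathcal L$. Pairs with equal normals contribute nothing.

Up to a null set, pairs with opposite normals come from the at most countably many pairs of parallel sides. Let the $j$th such pair have unit direction $t_j$, lengths $l_j,l_j'$ and distance $w_j$. On it, $|D_{s,s'}(u)|=w_j|\langle t_j,u\rangle|$. We conclude that, for any choice of the signs of the $t_j$,

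$$\Phi_{\nu_K}+\sum_jw_jl_jl_j'\,\langle t_j,\cdot\rangle_-\in\mathcal L.\tag{8}$$

*Step 2. Positivity.* Let $F$ be the face of $K$ with unit outer normal $u$. Take $v(s)$ shortly before $F$ and $v(s')$ shortly after it. As these points approach $F$, the angle from $N(s)$ to $N(s')$ tends to the exterior angle at $F$ if $F$ is a point, and to the sum of two exterior angles if $F$ is a side. In both cases the limit is less than $\pi$.

Thus $u=aN(s)+a'N(s')$ with $a,a'>0$. For $z\in F$,

$$\langle x(s,s'),u\rangle-h(u)=a\big(h(N(s))-\langle z,N(s)\rangle\big)+a'\big(h(N(s'))-\langle z,N(s')\rangle\big)\ge0.\tag{9}$$

Equality forces $F=\{x(s,s')\}$, and then $F$ is the common endpoint of two sides. Outside this exceptional case, $\Phi_{\nu_K}(u)>0$.

*Step 3. Parallel sides.* Fix $j$ and let $\Delta$ be the diameter of $K$. After a rigid motion, $t_j=(0,1)$ and $K\subseteq[0,\Delta]\times[1,1+\Delta]$.

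Consider the half-strip obtained by sliding $K$ upwards. Its boundary consists of the lower arc of $\partial K$ and two vertical rays that contain the two sides. Parametrize this boundary counterclockwise by arc length $s\in\mathbb R$, with the same notation as before. Its tangents are support lines of $K$.

We repeat Step 1 with the weight $\sigma(\mathrm ds)=q(s)^{-2}\,\mathrm ds$, whose total mass is at most $\ell+2$. Now

$$T(r)=\int_{-\infty}^r\tau_{N(s)}\,\sigma(\mathrm ds)=\Big(-\frac1{q(r)},\,-B(r),\,-\frac{p(r)}{q(r)}\Big),\qquad B(r)=\int_{-\infty}^r\frac{\dot p}{q^2}\,\mathrm ds,$$

and $T(\infty)=(0,-B(\infty),0)$. If $u_2<0$, then $u$ is an outer normal at some $v(r)$, and

$$\iint_{s<s'}\big(D_{s,s'}(u)\big)_-\,\sigma(\mathrm ds)\,\sigma(\mathrm ds')=-\det\big(T(r),T(\infty),\tau_u\big)=-B(\infty)\,\frac{h(u)-p(r)u_1}{q(r)}=B(\infty)\,(u_2)_-.$$

If $u_2\ge0$, the integral vanishes by the sign rule, so it again equals $B(\infty)(u_2)_-$.

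Pairs with one point on each ray have $D_{s,s'}(u)=w_ju_2$ and contribute a multiple of $(u_2)_-$. All other pairs have equal normals or satisfy $[N(s),N(s')]>0$. Let $\nu_j$ be the image of $[N(s),N(s')]\,\sigma(\mathrm ds)\,\sigma(\mathrm ds')$ on $\{s<s'\}$ under $x(\cdot,\cdot)$. By (6),

$$\Phi_{\nu_j}=\lambda_j\langle t_j,\cdot\rangle_-$$

for a constant $\lambda_j$. Step 2, applied to the normal at a differentiability point of the lower arc, shows that $\lambda_j>0$. By Cramer's rule, $\int(1+\|x\|)\,\nu_j(\mathrm dx)$ is bounded uniformly in $j$.

If there are infinitely many pairs, we also need $\inf_j\lambda_j>0$. Fix seven sides of $K$. For each $j$ at least five of them are not parallel to $t_j$, so we can choose the sign of $t_j$ to place three of them on the lower arc. Let their normals be $u,u',u''$, in this order, and let the outer two have lengths $l,l''$. Then

$$\lambda_j\ge\Phi_{\nu_j}(u')\ge(1+\Delta)^{-4}\,l\,l''\,D(u,u',u'').$$

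The last factor is positive by (6) and the argument for (9), since the face with normal $u'$ is a side. Only finitely many triples are involved, so the lower bound is uniform.

*Step 4. Conclusion.* Since $\sum_jw_jl_jl_j'\le\Delta\ell^2$, the measure

$$\nu=\nu_K+\sum_jw_jl_jl_j'\,\lambda_j^{-1}\,\nu_j$$

is admissible, and $\Phi_\nu\in\mathcal L$ by (8). By Step 2, $\Phi_\nu(u)>0$ except possibly when $u$ lies strictly between the normals of two adjacent sides. On the cone spanned by those normals $\Phi_\nu$ is linear, and it is positive at both of them. So it is positive at $u$ as well, and Proposition 1 applies. □

*Proof of Remark 1.* Let $K=-K$ be strictly convex. Then $\nu_K$ is symmetric, and (8) gives $\Phi_{\nu_K}=\kappa h$. The integral $\int|[N(s),N(s')]|\,\mathrm ds'$ is twice the width of $K$ in direction $N(s)$, that is, $4h(N(s))$. Hence $\nu_K(\mathbb R^2)=4A$. Also,

$$\iint_{s<s'}[N(s),N(s')]\,\mathrm ds\,\mathrm ds'=\int_0^\ell[v(s)-v(0),\dot v(s)]\,\mathrm ds=2A.$$

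Comparing coefficients of $h$ in $2\Phi_{\nu_K}=\iint(D+2D_-)-\nu_K(\mathbb R^2)\,h$, and using (7), we get $2\kappa=2A+4A-4A$. Thus $c=\kappa/(4A)=1/4$ and $\alpha=1/6$. □

### B.3. Proof of Proposition 4

(i) Assume $0\in\operatorname{int}K$. Put $\Sigma=\{u:h(u)=1\}$ and choose $R>\max_\Sigma\|u\|$. The map sending $u$ to the point $v(u)$ with outer normal $u$ is a diffeomorphism from $\Sigma$ onto $\partial K$.

Fix a smooth convex function $\psi$ that is positive on $(-\infty,1)$ and zero on $[1,\infty)$. For a smooth function $a>0$ on $\partial K$ and $0<\varepsilon<1$, let

$$G_\varepsilon(u)=\varepsilon^{1-d}\int_{\partial K}\psi\Big(\frac{1-\langle v,u\rangle}{\varepsilon^2}\Big)\,a(v)\,\mathrm dv,\qquad u\in\Sigma.$$

This function is positive. For $t\ge0$ we have $\psi(t)=\int_0^1(r-t)_+\psi''(r)\,\mathrm dr$. Hence $G_\varepsilon=\Phi_{\nu_\varepsilon}$ on $\Sigma$, for an admissible $\nu_\varepsilon$ carried by the points $v/(1-r\varepsilon^2)$.

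Locally in $u$, write the boundary points near $v(u)$ in smooth coordinates $V(u,z)$, with $z\in\mathbb R^{d-1}$ and $V(u,0)=v(u)$. By positive curvature, $\gamma(u,z)=1-\langle V(u,z),u\rangle$ has a nondegenerate minimum, equal to $0$, at $z=0$.

Substitute $z=\varepsilon y$. The function $\varepsilon^{-2}\gamma(u,\varepsilon y)$ extends smoothly to $\varepsilon=0$, and for small $\varepsilon$ the integrand is supported in a fixed ball. So $G_\varepsilon$ converges with all derivatives to $a(v(u))J(u)$, where $J>0$ is smooth and does not depend on $a$. Choose $a$ so that this limit is $R^2-\|u\|^2$.

The error $E_\varepsilon=R^2-\|u\|^2-G_\varepsilon$ tends to zero in $C^{d+3}(\Sigma)$. Extend it to $\mathbb R^d$ as $\chi(h(u))E_\varepsilon(u/h(u))$, where $\chi$ is smooth, supported in $(1/2,2)$, and $\chi(1)=1$. The Fourier transform of the extension is bounded by $o(1)(1+\|\xi\|)^{-d-3}$.

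We now use the Fourier representation by hinge functions, an idea found in Breiman [3]. Fourier inversion in polar coordinates gives $E_\varepsilon(u)=\int g_\omega(\langle\omega,u\rangle)\,\mathrm d\omega$, with $\sup_{\omega,t}|g_\omega''(t)|\to0$. Here $\mathrm d\omega$ is the uniform probability on the unit sphere. Since $\|u\|^2=d\int\langle\omega,u\rangle^2\,\mathrm d\omega$, for small $\varepsilon$ we get

$$\|u\|^2+E_\varepsilon(u)=\int f_\omega(\langle\omega,u\rangle)\,\mathrm d\omega,\qquad d\le f_\omega''\le3d.$$

For $|s|\le R$, Taylor's formula reads

$$f_\omega(s)=f_\omega(0)+f_\omega'(0)s+\int_0^R\big((s-t)_+f_\omega''(t)+(-s-t)_+f_\omega''(-t)\big)\,\mathrm dt.$$

Further, $(\langle\pm\omega,u\rangle-t)_+=t(\langle\pm\omega/t,u\rangle-1)_+$, and $t(1+\|\omega/t\|)\le R+1$. So on $\Sigma$ the function $\|u\|^2+E_\varepsilon$ is an affine function plus $\Phi_{\nu'}$, with $\nu'$ admissible.

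As $G_\varepsilon+\|u\|^2+E_\varepsilon=R^2$ on $\Sigma$, the positive function $\Phi_{\nu_\varepsilon+\nu'}$ agrees there with an affine function. By homogeneity it belongs to $\mathcal L$, and Proposition 1 applies.

(ii) Simplicial polytopes are dense among convex bodies, and by Proposition 1 every expectile region occurs at some level $1/k$. It is therefore enough to show that regions $\mathrm{ED}^\alpha(X_j)$ of a fixed level cannot converge to a polytope $K$ with a triangular two-dimensional face $\Theta$.

Suppose they do. The means $\mathrm EX_j$ lie in the regions, so they are bounded, and by (2) the moments $\mathrm E\|X_j\|$ are bounded too. Consider the distribution of $(X_j,1)/\|(X_j,1)\|$ weighted by $\|(X_j,1)\|$. Along a subsequence, these measures converge weakly to a finite measure $\rho$ on the unit vectors $(y,t)$ with $t\ge0$, and $\mathrm EX_j\to m$. In the limit, (2) becomes

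$$\int\big(\langle y,u\rangle-t\,h(u)\big)_+\,\mathrm d\rho=c\big(h(u)-\langle m,u\rangle\big).$$

Let $u_0$ expose $\Theta$, and let $h_\Theta$ be the support function of $\Theta$. Then $h(u_0+\varepsilon u)=h(u_0)+\varepsilon h_\Theta(u)$ for small $\varepsilon>0$. Taking the right derivative at $\varepsilon=0$ gives

$$\int_{\{\langle y,u_0\rangle=t\,h(u_0)\}}\big(\langle y,u\rangle-t\,h_\Theta(u)\big)_+\,\mathrm d\rho=\kappa\,h_\Theta(u)-\langle b,u\rangle,\qquad\kappa\ge c.\tag{10}$$

Restrict $u$ to the plane parallel to $\Theta$. The three outer normals to the sides of $\Theta$ divide it into sectors on which $h_\Theta$ is linear. As in Proposition 2, for almost every $(y,t)$ in (10), the function $g(u)=\langle y,u\rangle-t\,h_\Theta(u)$ does not take both signs on any sector.

If such a $g$ were positive somewhere, it would be positive at one of the three normals and nonnegative at the other two. This is impossible, because $g$ is superlinear and a positive combination of the three normals is zero. So the left-hand side of (10) vanishes on the plane. Then $h_\Theta$ is linear there, a contradiction. □

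### B.4. Proof of Proposition 5

Assume $\bar x=0$, and let $L=\{h\le1\}$ be the polar of $K=\mathrm{ED}^\alpha_n$. Put

$$g_i(u)=\langle x_i,u\rangle-1,\qquad\varphi=\sum_i(g_i)_+-nc,\qquad\varphi_S=\sum_{i\in S}g_i-nc=(nc+|S|)\big(\langle v_S,\cdot\rangle-1\big).$$

By (1), $\operatorname{int}L=\{\varphi<0\}$ and $\partial L=\{\varphi=0\}$. Also $\varphi=\max_S\varphi_S$, so $K$ is the convex hull of the points $v_S$.

*The faces are cubes.* Let $u\in\partial L$ have zero set $I=\{i:g_i(u)=0\}$ and positive set $S=\{i:g_i(u)>0\}$. The points (4) on the support hyperplane with normal $u$ are exactly the $v_{S\cup J}$ with $J\subseteq I$. By genericity $|I|\le d-1$, and $v_S$ and the $x_i$, $i\in I$, are affinely independent. The face is therefore the image of $[0,1]^I$ under the injective projective map

$$t\mapsto\frac{\sum_{i\in S}x_i+\sum_{i\in I}t_ix_i}{nc+|S|+\sum_{i\in I}t_i}.$$

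*Cells.* Call a nonempty set of points with a given sign vector of $(g_1,\dots,g_n)$ a *cell*. The cell $C$ of the point $u$ above is convex and relatively open in $H_I=\{g_i=0\text{ for all }i\in I\}$, which has dimension $d-|I|$. On $C$ we have $\varphi=\varphi_S$. This function is not constant on $C$, since $v_S$ is not in the affine hull of the $x_i$, $i\in I$. Hence $C$ meets $\operatorname{int}L$, and $C\cap\partial L$ is a relatively open convex set of dimension $d-1-|I|$.

Such a set lies in the relative interior of a single face of $L$. Conversely, by Proposition 2, no $g_i$ takes both signs on a proper face of $L$, so the relative interior of the face lies in a single cell. Thus the nonempty sets $C\cap\partial L$ are exactly the relative interiors of the proper faces of $L$. If $n_I$ of them have zero set $I$, then $f_k=\sum_{|I|=k}n_I$.

*Counting.* We combine Euler's relation with Möbius inversion, as in Zaslavsky [16]. Call $I$ *free* if the affine hull of $\{x_i:i\in I\}$ misses $K$. By strict separation, this means that $H_I$ meets $\operatorname{int}L$.

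If $I$ is free, then $H_I\cap\partial L$ is a sphere of dimension $d-1-|I|$, empty when $|I|=d$. If $I$ is not free, then $H_I\cap\partial L$ is empty, because every cell that meets $\partial L$ also meets $\operatorname{int}L$. Hence

$$\sum_{J\supseteq I}(-1)^{d-1-|J|}\,n_J=\big(1+(-1)^{d-1-|I|}\big)\,\mathbf 1\{I\text{ is free}\}.$$

Inversion gives $n_I=2\,\#\{J\supseteq I:\ J\text{ is free and }d-1-|J|\text{ is even}\}$. Summing over $|I|=k$ yields (5). □

### B.5. Proof of Proposition 6

Sufficiency follows from (2), since points of $K$ do not contribute to its left-hand side. For necessity, let $\mathrm{ED}^\beta(Y)=K$ and keep the notation of B.4.

*The support.* Let $y\notin K$ be in the support of $Y$. The hyperplane $H=\{u:\langle y,u\rangle=1\}$ meets $\operatorname{int}L$. By Proposition 2, no proper face of $L$ has points strictly on both sides of $H$. So the proper faces of $H\cap L$ are faces of $L$.

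Since $d\ge3$, we can choose a $(d-3)$-dimensional face $G$ of $H\cap L$. It lies in two $(d-2)$-dimensional faces of $H\cap L$, and these span $H$.

By B.4, the face of $K$ dual to $G$ is a quadrilateral with vertices $v_S$, $v_{S\cup\{i\}}$, $v_{S\cup\{i,j\}}$, $v_{S\cup\{j\}}$. So $G$ lies in exactly four $(d-2)$-dimensional faces of $L$, contained alternately in $\{g_i=0\}$ and $\{g_j=0\}$. Two consecutive ones span a support hyperplane of $L$, so $H$ is spanned by two opposite ones. Hence $y=x_i$ or $y=x_j$.

*The masses.* Let $p_i=\Pr(Y=x_i)$. By (2), the affine function

$$\psi_S=\sum_{i\in S}p_ig_i-c_\beta\big(1-\langle\mathrm EY,\cdot\rangle\big)$$

vanishes on the facet of $L$ with positive set $S$. Thus $\psi_S=r_S\varphi_S$ for some number $r_S$.

For a quadrilateral as above, the four functions $\varphi$ span a three-dimensional space. Up to a factor, their only linear relation is

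$$\varphi_S-\varphi_{S\cup\{i\}}+\varphi_{S\cup\{i,j\}}-\varphi_{S\cup\{j\}}=0.$$

The four functions $\psi$ satisfy the same relation, so the four numbers $r$ coincide. Every edge of $K$ lies in a quadrilateral, and the edge graph is connected. Hence $r_S=r$ at all vertices.

For each $x_i\notin K$, the hyperplane $\{g_i=0\}$ separates two adjacent facets of $L$, with positive sets $S$ and $S\cup\{i\}$. Subtracting their identities gives $p_i=r$. Then $\psi_S=r\varphi_S$ reduces to $c_\beta(1-\langle\mathrm EY,\cdot\rangle)=rnc_\alpha$. Therefore $\mathrm EY=0=\bar x$ and $r=c_\beta/(nc_\alpha)$. □

### B.6. Proof of the lower bound in Proposition 7

For each of the $(n-1)!$ cyclic orders of the indices, take a sample in convex position in that order. Choose its coordinates algebraically independent over the field generated by $\alpha$ and the constants of the tree. Such a sample is generic.

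At a leaf, the outputs are fixed rational functions of the input. By algebraic independence, an output that equals $v_S$ for one of these samples equals $v_S$ identically. The function $v_S$ determines the nonempty proper subset $S$, so the leaf determines the sequence of index sets of the vertices.

The region lies in the interior of the convex hull of the sample. As a support line rolls once around the region, its forward ray sweeps the boundary of the hull once, counterclockwise. An index enters $S$ exactly when this ray passes through its observation. The sequence of index sets thus determines the cyclic order. The tree therefore has at least $(n-1)!$ leaves, and its depth is $\Omega(n\log n)$. □
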